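\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\newcommand{\w}{\omega}
\newcommand{\ph}{\varphi}
\newcommand{\pa}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\iso}{\mathrm{MISO}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}
\title{Approximating All Min-Max Isoperimetric Clusterings of a Graph by One Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we show that, for min-max isoperimetric clustering, a weighted graph with a non-negative potential can be replaced by a single tree at a loss that does not depend on the graph. The tree has auxiliary vertices of weight zero, and each of its clusterings gives a clustering of the graph that is at least as good. Conversely, for a fixed $0<\eps<1$, every family of disjoint clusters in the graph has a counterpart in the tree with exactly as many clusters. Each cluster keeps its weight up to a factor $1\pm\eps$, and the largest normalized flow and the largest normalized potential grow by a factor polynomial in $1/\eps$. Thus one tree serves all numbers of clusters, all values of the outlier parameter and, up to the slack $\eps$, all bounds on the weights of the clusters and of the residue. Guarantees derived from tree cut sparsifiers lose at least a logarithmic factor in the worst case. We also show that on $n$ vertices a tree chosen without knowledge of the potential may have to lose a factor $\Omega(\log n/\log\log n)$. The main result is an existence theorem; the construction takes polynomial time when the clusterings to be preserved are given as a list.
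\end{abstract}

\section{Introduction}

\subsection{A short survey of the results}
Clustering a data set often amounts to finding disjoint vertex sets in a similarity graph, each with a small boundary in proportion to its weight. This is hard on general graphs and much easier on trees, so it is natural to replace the graph by a tree first. In this article we ask how much has to be lost in that replacement.

Our starting point is the method of Daneshgar, Javadi and Shariat Razavi \cite{DJS}. They allow some vertices, the \emph{residue}, to remain outside the clusters. They also give each vertex a \emph{potential} that measures its isolation, and multiply the potential by a parameter $\alpha$. A minimum spanning tree is computed once. The isoperimetric problem is then solved exactly on this tree for the desired number $k$ of clusters, and $\alpha$ is varied in order to expose outliers. The method therefore needs one tree that represents the graph for many different problems. The support for this step in \cite{DJS} is experimental.

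We prove that a suitable tree always exists, provided that the potential is non-negative and the tree may have auxiliary vertices. We comment on two aspects of this result.

\textbf{Theoretical aspects}: Theorem~\ref{thm:main} gives a tree that reproduces \emph{every} family of disjoint clusters, optimal or not. The number of clusters is kept exactly, and the weight of each cluster is kept up to a factor $1\pm\eps$. The largest ratio of boundary to weight, and the largest ratio of potential to weight, grow by a factor that depends only on $\eps$. In particular, the same tree preserves the $k$-th isoperimetric number for all $k$ and $\alpha$. Up to the slack $\eps$, it also preserves small-set expansion at every scale, balanced clustering, and clustering with a bound on the weight of the residue (Corollary~\ref{cor:constraints}).

No tree can preserve every individual cut within a constant factor. Our tree escapes this obstruction because the counterpart of a cluster may lie elsewhere in the graph. An arbitrary potential, however, can tie a cluster to its place. Indeed, Proposition~\ref{prop:lower} shows that a nearly logarithmic loss returns if the tree is chosen before the potential. So the tree has to know the potential, although it need not know $\alpha$.

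\textbf{Algorithmic aspects}: The construction takes a list of clusterings, obtained by any method and for any parameter values, and merges them into one tree in polynomial time. The loss does not depend on the length of the list. The existence theorem is the case in which the list contains all clusterings, and we claim no polynomial bound for that case. When there are no constraints on weights, connected clusters from a single dendrogram suffice for all $k$ and $\alpha$, with an explicit constant (Theorem~\ref{thm:dendrogram}). We have not optimized the constants.

\subsection{Background and related work}
The isoperimetric numbers of a graph, defined through disjoint sets that need not cover it, are studied in \cite{DHJ}. Their relation to Laplacian eigenvalues is the subject of the higher-order Cheeger inequalities \cite{LOT,Li}, and a bicriteria approximation algorithm for the partition version is given in \cite{LM}. On trees they can be computed exactly \cite{DJ,DJS}. Minimizing the number of residue vertices is NP-hard even on trees \cite{DJS}, but Javadi and Ashkboos \cite{JA} show that this number can be controlled in polynomial time if the clusters must be connected.

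The standard way to pass from a graph to a tree with a guarantee is a \emph{tree cut sparsifier}, which approximates all cuts at once and goes back to R\"acke \cite{Racke}. R\"acke and Shah \cite{RS} prove that quality $O(\log n\log\log n)$ is attainable and reach $O(\log^{1.5}n\log\log n)$ in polynomial time. The recent preprint \cite{OneTree} obtains logarithmic quality. Grids give a lower bound of $\Omega(\log n)$ (see \cite{ADK} and its references). The work closest to ours is that of Alimi, Daneshgar and Foroughmand-Araabi \cite{ADF}, who use the trees of \cite{RS} to approximate the mean isoperimetric problem, also in the presence of potentials and outliers. Related trees are used for normalized cuts in practice \cite{HHMRV}. We work with the same kind of tree as these papers. For the min-max problems, and as far as existence is concerned, we remove the dependence on $n$ altogether.

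Another line of research asks for one hierarchy that is nearly optimal for each $k$. Constant factors are known for metric objectives such as $k$-center and $k$-median \cite{DL,LNRW,AR}, and we borrow from there the rounding of costs to powers of two. In that setting a single clustering represents each scale of cost. In ours, a scale may contain exponentially many clusterings with incomparable weights and potentials. Most of the proof is spent on replacing them by a family of sets with bounded overlap.

Two further tools come from earlier work. The first is the improvement of a set by a minimum cut \cite{LR}. The boundary inequality (\ref{eq:stable}) that it yields, and its use on successively removed sets, appear in Li \cite{Li}, who builds on Lau \cite{Lau}. Li also obtains exactly $k$ sets by taking a bounded number from each removed set, as we do in Theorem~\ref{thm:dendrogram}. The second tool is the rounding of a fractional assignment along a forest \cite{LST,BD}.

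\section{The tree model and the construction}\label{sec:model}
Let $G=(X,E,\w,\ph,p)$ be a graph on $n$ vertices with positive vertex weights $\w$, positive edge weights $\ph$, called \emph{flows}, and a \emph{non-negative} potential $p$ on the vertices. The mean-distance potential used for outlier detection in \cite{DJS} is of this kind. All three functions are extended to sets by summation. We write $\pa A$ for the set of edges with exactly one end in $A$, and $\ph(A,B)$ for the total flow between disjoint sets $A$ and $B$. For non-empty $A$ put
\[
f(A):=\frac{\ph(\pa A)}{\w(A)},\qquad q(A):=\frac{p(A)}{\w(A)}.
\]
We often use that the boundary of a union or a difference of sets is contained in the union of their boundaries.

A \emph{$k$-subpartition} is a family $\cA=\{A_1,\dots,A_k\}$ of disjoint non-empty subsets of $X$, called its \emph{parts}. Its \emph{residue} is $X\setminus\bigcup_iA_i$. Let $f(\cA):=\max_i f(A_i)$ and $q(\cA):=\max_i q(A_i)$. Following \cite{DJS}, for $\alpha\ge0$ and $1\le k\le n$ define
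\[
\cost_\alpha(\cA):=\max_i\big(f(A_i)+\alpha\, q(A_i)\big),\qquad
\iso_{k,\alpha}(G):=\min_{|\cA|=k}\cost_\alpha(\cA).
\]

\begin{defin}
A \emph{tree model} of $G$ is a tree $T$ with $X\subseteq V(T)$ and non-negative flows $\ph_T$ such that
\begin{equation}\label{eq:model}
\ph(\pa(W\cap X))\le \ph_T(\pa W)\qquad\text{for all } W\subseteq V(T).
\end{equation}
The functions $\w$ and $p$ are extended to $V(T)$ by zero. Parts of a subpartition of $T$ must have positive weight, and we write $f_T(W):=\ph_T(\pa W)/\w(W)$.
\end{defin}

By (\ref{eq:model}), a subpartition of $T$ restricts to a subpartition of $G$ with the same weights, the same potentials and no larger boundaries. In particular $\iso_{k,\alpha}(G)\le\iso_{k,\alpha}(T)$.

Our tree models come from hierarchies. A family of non-empty sets is \emph{laminar} if any two of its members are disjoint or nested. A \emph{hierarchy} is a laminar family $\cH$ of subsets of $X$ that contains $X$ and all singletons. Its tree $T_\cH$ has vertex set $\cH$, with $x$ identified with $\{x\}$. Each $S\ne X$ is joined to the smallest member properly containing it by an edge of flow $\ph(\pa S)$. This tree has fewer than $2n$ vertices, and it is a tree model. Indeed, if $xy\in\pa(W\cap X)$, then the path from $x$ to $y$ in $T_\cH$ uses an edge of $\pa W$. The lower end $S$ of that edge contains exactly one of $x$ and $y$, so $\ph(xy)$ is counted in its flow $\ph(\pa S)$.

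The following is our main result.

\begin{thm}\label{thm:main}
For every $0<\eps<1$ there is a number $C_\eps=O(\eps^{-7}\log^4(2/\eps))$ with the following property. Every weighted graph $G$ with a non-negative potential has a tree model $T$, with fewer than $2n$ vertices, such that for every $k$ and every subpartition $\cA=\{A_1,\dots,A_k\}$ of $G$ there is a subpartition $\{W_1,\dots,W_k\}$ of $T$ satisfying, for all $i$,
\begin{equation}\label{eq:main}
(1-\eps)\,\w(A_i)\le\w(W_i)\le(1+\eps)\,\w(A_i),\qquad
f_T(W_i)\le C_\eps f(\cA),\qquad q(W_i)\le C_\eps\, q(\cA).
\end{equation}
\end{thm}

The proof uses three lemmas. The first produces one partition that suits all members of an arbitrary family of sets. It cuts each member cheaply, and it places most of each member in blocks no heavier than that member.

\begin{lem}\label{lem:carve}
Let $\lambda>0$, let $B\subseteq X$, and let $\cF$ be a family of subsets of $B$. There is a partition of $B$ into blocks such that every $Y\in\cF$ satisfies the following.
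\begin{enumerate}
\item[(a)] The edges with both ends in $Y$ that join different blocks have total flow at most $\ph(Y,B\setminus Y)+\lambda\w(Y)$.
\item[(b)] The vertices of $Y$ that lie in blocks of weight greater than $\w(Y)$ have total weight at most $\ph(Y,B\setminus Y)/\lambda$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Start with $R:=B$ and visit the members of $\cF$ in order of non-decreasing weight. When $Y$ is visited, choose a set $P\subseteq Y\cap R$, possibly empty, that minimizes
\[
g(P):=\ph(P,R\setminus P)-\lambda\w(P).
\]
If $P$ is non-empty, make it a block and remove it from $R$. Whatever remains of $R$ at the end is the last block.

Consider one step, with its sets $R$ and $P$. For every $Q\subseteq P$ we have $g(P\setminus Q)\ge g(P)$, that is,
\begin{equation}\label{eq:stable}
\ph(Q,R\setminus P)\le\ph(Q,P\setminus Q)+\lambda\w(Q).
\end{equation}
Fix any $Y\in\cF$, take $Q=Y\cap P$ in (\ref{eq:stable}), and sum over all steps. Each edge in (a) appears on the left when the first of its ends is removed. The right sides add up to at most $\ph(Y,B\setminus Y)+\lambda\w(Y)$. This proves (a).

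For (b), consider the step at which $Y$ is visited, and let $Y':=(Y\cap R)\setminus P$. All blocks formed up to and including this step have weight at most $\w(Y)$, so the vertices in (b) belong to $Y'$. Moreover,
\[
0\le g(Y\cap R)-g(P)=\ph(Y',R\setminus Y)-\ph(P,Y')-\lambda\w(Y').
\]
Hence $\lambda\w(Y')\le\ph(Y,B\setminus Y)$.
\end{IEEEproof}

The second lemma makes sets from many scales compatible with one another. It assumes bounded overlap only within a scale, and its bound does not depend on the number of scales.

\begin{lem}\label{lem:peel}
Let $(S_i)_{i\in I}$ be a finite family of non-empty subsets of $X$, and let $N_i>0$ satisfy $f(S_i)\le N_i$. Suppose that any two different values $N_i$ differ by a factor of at least $2$, and that each vertex lies in at most $m$ sets with the same value $N_i$. Let $0<\delta<1$. Then there is a laminar family of connected sets such that every $S_i$ contains disjoint members $Z$ of the family, each with $f(Z)\le4mN_i/\delta$, of total weight at least $(1-\delta)\w(S_i)$.
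\end{lem}
\begin{IEEEproof}
For non-empty $J\subseteq I$, delete from $G$ all edges of $\bigcup_{i\in J}\pa S_i$, and call the resulting components the \emph{$J$-cells}. Each $S_i$ with $i\in J$ is a union of $J$-cells. Summing over all $J$-cells $Z$ gives
\[
\sum_Z\ph(\pa Z)\le2\sum_{i\in J}\ph(\pa S_i)\le2\sum_{i\in J}N_i\,\w(S_i).
\]
Call a cell $Z\subseteq S_i$ \emph{bad for $i$} if $f(Z)>4mN_i/\delta$, and let $b_i$ be the total weight of these cells. If $Z$ is bad for $i$, then $N_i<\delta f(Z)/(4m)$. By the two assumptions, the sum of $N_i$ over all $i\in J$ for which a given cell $Z$ is bad is therefore at most $\delta f(Z)/2$. Hence
\[
\sum_{i\in J}N_ib_i\le\frac\delta2\sum_Z\ph(\pa Z)\le\delta\sum_{i\in J}N_i\,\w(S_i),
\]
and some $i\in J$ has $b_i\le\delta\w(S_i)$.

Start with $J=I$. Choose such an index $i$, record the $J$-cells in $S_i$ that are not bad for $i$, remove $i$ from $J$, and repeat until $J$ is empty. As $J$ shrinks, cells can only merge. So the recorded sets form a laminar family.
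\end{IEEEproof}

The third lemma is the forest rounding of \cite{LST,BD}, with its short proof.

\begin{lem}\label{lem:round}
Let $(y_{iB})$ be a finite non-negative matrix with positive column sums $y_B$. Each column $B$ can be assigned to a row $i$ with $y_{iB}>0$ so that, for every non-zero row $i$, the sum of $y_B$ over the columns assigned to $i$ is at least
$\sum_By_{iB}-\max\{y_B: y_{iB}>0\}$.
\end{lem}
\begin{IEEEproof}
The positive entries form a bipartite graph on the rows and columns. If it has a cycle, alternately raise and lower the entries along the cycle until one of them vanishes. This keeps all row and column sums. Repeat until the graph is a forest. Root each component at a row and assign every column to its parent. A row then receives all its neighbouring columns, except its own parent if it has one.
\end{IEEEproof}

We now describe the construction. Its input is a list $\sL$ of subpartitions; for Theorem~\ref{thm:main} this is the list of all of them. Put $\delta:=\eps/10$, let $r$ be the least integer with $(1-\delta)^{r-1}\le\delta^2$, and set
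\[
\Gamma:=\frac{3r^2}{\delta^2},\qquad \Lambda:=\frac{8r(r+1)\Gamma}{\delta},\qquad C_\eps:=8\Lambda .
\]
Since $r=O(\eps^{-1}\log(2/\eps))$, the constant $C_\eps$ has the stated order. If $f(\cA)>0$, the \emph{level} of $\cA$ is the least number $N=2^\ell$, $\ell\in\mathbb{Z}$, with $N\ge f(\cA)$. There are three phases.

\medskip\noindent\textbf{Phase I: regions.}
Treat each level $N$ that occurs in $\sL$ separately. Let $\lambda:=rN/\delta$ and $\cB_0:=\{X\}$. For $t=1,\dots,r$, obtain the partition $\cB_t$ by applying Lemma~\ref{lem:carve} to each $B\in\cB_{t-1}$. Here $\cF$ consists of the sets $A\cap B$, where $A$ runs over the parts of all listed subpartitions of level $N$. The members of $\cB_0\cup\dots\cup\cB_r$ are the \emph{regions} of level $N$. They form a laminar family whose minimal members are those of $\cB_r$. Let $B_t(x)$ be the member of $\cB_t$ that contains $x$.

Let $A$ be one of these parts. For each $t$ we have $\sum_{B\in\cB_{t-1}}\ph(A\cap B,B\setminus A)\le\ph(\pa A)\le N\w(A)$. Summing the conclusions of Lemma~\ref{lem:carve} over all regions and all $r$ rounds gives two facts.
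\begin{enumerate}
\item[(R1)] The edges inside $A$ that join different members of $\cB_r$ have total flow at most $r(N+\lambda)\w(A)$.
\item[(R2)] Apart from an exceptional set of weight at most $rN\w(A)/\lambda=\delta\w(A)$, every $x\in A$ satisfies
$\w(B_t(x))\le\w(A\cap B_{t-1}(x))$ for $t=1,\dots,r$.
\end{enumerate}

\medskip\noindent\textbf{Phase II: requests and representatives.}
Let $\cA\in\sL$ have level $N$, and let $A\in\cA$. Say that $A$ \emph{owns} a region $B$ of level $N$ if $\w(A\cap B)\ge(1-\delta)\w(B)$. We partition $A$ into \emph{pieces} of two kinds. A \emph{solid} piece is $A\cap B$ for an inclusion-maximal region $B$ owned by $A$. A \emph{loose} piece is a non-empty set $A\cap B$, where $B\in\cB_r$ is contained in no region owned by $A$. Discard a piece $Y=A\cap B$ if
\begin{enumerate}
\item[(D1)] $f(Y)>\Gamma N$, or
\item[(D2)] $q(Y)>q(\cA)/\delta$, or
\item[(D3)] $Y$ is loose and $\w(B)>\delta\w(A)$.
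\end{enumerate}

Each rule discards weight at most $\delta\w(A)$. For (D1), note that by (R1) the boundaries of the pieces of $A$ have flows adding up to at most
\[
\ph(\pa A)+2r(N+\lambda)\w(A)\le(1+2r+2r^2/\delta)N\w(A)\le\delta\,\Gamma N\w(A).
\]
For (D2), use $p\ge0$ and $p(A)\le q(\cA)\w(A)$. For (D3), suppose that a loose piece contains a vertex $x$ that is not exceptional in (R2). None of the regions $B_t(x)$ is owned by $A$. Thus $\w(B_1(x))\le\w(A)$, and $\w(B_t(x))\le(1-\delta)\w(B_{t-1}(x))$ for all $t\ge1$. It follows that $\w(B_r(x))\le\delta^2\w(A)$. So (D3) discards only exceptional vertices.

The \emph{requests} of $\cA$ are the following sets, each located at a region. Every surviving solid piece $A\cap B$ is a \emph{solid request} at $B$. For each $B\in\cB_r$, the union of the surviving loose pieces in $B$, taken over all parts of $\cA$, is a \emph{loose request} at $B$ if it is non-empty. The requests of $\cA$ are pairwise disjoint, and each request $Y$ satisfies
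\begin{equation}\label{eq:request}
f(Y)\le\Gamma N,\qquad q(Y)\le q(\cA)/\delta .
\end{equation}

Now fix a level $N$ and a region $B$ of that level, and collect the requests at $B$ made by all listed subpartitions of level $N$. A request $Y$ has \emph{class} $j\in\mathbb{Z}$ if $(1-\delta)^{j+1}<\w(Y)\le(1-\delta)^j$. In each class $j$ that occurs, choose a request $Y_j$ with the least value of $q$, and define its \emph{representative}
\[
S_j:=Y_j\setminus\bigcup_{j'\ge j+r}Y_{j'} .
\]
By the choice of $r$,
\[
\sum_{j'\ge j+r}\w(Y_{j'})\le\frac{(1-\delta)^{j+r}}{\delta}\le\delta(1-\delta)^{j+1}\le\delta\w(Y_j).
\]
Together with (\ref{eq:request}), this gives
\begin{equation}\label{eq:rep}
\w(S_j)\ge(1-\delta)\w(Y_j),\qquad f(S_j)\le\frac{1+\delta}{1-\delta}\,\Gamma N\le2\Gamma N.
\end{equation}
The sets $S_j$ and $S_{j'}$ are disjoint when $|j-j'|\ge r$, and a vertex lies in at most $r+1$ regions of level $N$. Hence each vertex lies in at most $r(r+1)$ representatives of level $N$, however long the list is.

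\medskip\noindent\textbf{Phase III: the hierarchy.}
Apply Lemma~\ref{lem:peel} to the representatives of all levels, with $m=r(r+1)$ and with the value $2\Gamma N$ for those of level $N$. Add $X$, the components of $G$ and the singletons to the resulting family. Since the sets given by the lemma are connected, we obtain a hierarchy $\cH$. The output is $T:=T_\cH$.

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $\cA=\{A_1,\dots,A_k\}\in\sL$. If $f(\cA)=0$, then each $A_i$ is a union of components of $G$, and we let $W_i$ be the union of the subtrees of $T$ rooted at these components. So assume that $\cA$ has a level $N$.

\emph{Serving one request.} Let $Y$ be a request of $\cA$ at $B$, and let $j$ be its class. Lemma~\ref{lem:peel} provides disjoint members of $\cH$ inside the corresponding representative $S_j$, each with $f\le\Lambda N$. Let $U(Y)\subseteq V(T)$ be the union of the subtrees rooted at them. Every vertex of $U(Y)$, regarded as a member of $\cH$, is a subset of $B$. The ratio $\w(Y_j)/\w(Y)$ lies between $1-\delta$ and $1/(1-\delta)$, and $q(Y_j)\le q(Y)$. With (\ref{eq:rep}) we obtain
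\begin{equation}\label{eq:serve}
(1-\delta)^3\w(Y)\le\w(U(Y))\le\frac{\w(Y)}{1-\delta},\qquad
\ph_T(\pa U(Y))\le\Lambda N\w(U(Y)),\qquad
p(U(Y))\le p(Y_j)\le\frac{p(Y)}{1-\delta}.
\end{equation}

\emph{Making the sets disjoint.} For a loose request put $U^*(Y):=U(Y)$. For a solid request $Y$ at $B$, obtain $U^*(Y)$ from $U(Y)$ by deleting $U(Y')$ for every other request $Y'$ of $\cA$ that is located at a region $B'\subseteq B$.

These sets are pairwise disjoint. To see this, take different requests $Y$ and $Y'$ of $\cA$, at $B$ and $B'$. If $B\cap B'=\emptyset$, then $U(Y)$ and $U(Y')$ are already disjoint. Otherwise we may assume $B'\subseteq B$. If $B'\ne B$, then $B\notin\cB_r$, so $Y$ is solid. If $B'=B$, then one of the two is solid, because $\cA$ makes at most one loose request at $B$. In both cases the deletion separates the two sets.

Let $Y$ be solid. The requests $Y'$ used in the deletion are disjoint subsets of $B\setminus Y$, and $\w(B\setminus Y)\le\delta\w(B)\le\delta\w(Y)/(1-\delta)$. By (\ref{eq:serve}),
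\[
\sum_{Y'}\w(U(Y'))\le\frac{\delta\,\w(Y)}{(1-\delta)^2}\le2\delta\w(Y),
\]
and so $\sum_{Y'}\ph_T(\pa U(Y'))\le2\delta\Lambda N\w(Y)$. Consequently every request $Y$ of $\cA$ satisfies
\begin{equation}\label{eq:star}
(1-5\delta)\w(Y)\le\w(U^*(Y))\le\frac{\w(Y)}{1-\delta},\qquad
\ph_T(\pa U^*(Y))\le2\Lambda N\w(Y),\qquad
p(U^*(Y))\le\frac{2q(\cA)}{\delta}\,\w(Y).
\end{equation}

\emph{Distributing the requests.} Give each solid request to the part it came from. For the loose requests, let $y_{iB}$ be the weight of the surviving loose piece of $A_i$ in $B$, or zero if there is none. Apply Lemma~\ref{lem:round} to the non-zero columns, and give the loose request at $B$ to the row that receives column $B$. By (D3), $y_{iB}>0$ implies $y_B\le\w(B)\le\delta\w(A_i)$. The surviving pieces of $A_i$ weigh at least $(1-3\delta)\w(A_i)$, so $A_i$ receives requests of total weight at least $(1-4\delta)\w(A_i)$.

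If this total exceeds $\w(A_i)$, drop loose requests one at a time until it no longer does. This is possible because the solid requests of $A_i$ lie in $A_i$, and each step removes weight at most $\delta\w(A_i)$. The final total $w_i$ therefore satisfies
\[
(1-4\delta)\w(A_i)\le w_i\le\w(A_i).
\]

Let $W_i$ be the union of the sets $U^*(Y)$ over the requests kept for $A_i$. The sets $W_i$ are disjoint. By (\ref{eq:star}),
\[
(1-9\delta)\w(A_i)\le(1-5\delta)w_i\le\w(W_i)\le(1+2\delta)\w(A_i),
\]
which gives the first assertion of (\ref{eq:main}). Since $\w(W_i)\ge w_i/2$ and $N<2f(\cA)$, it also follows from (\ref{eq:star}) that $f_T(W_i)\le4\Lambda N\le C_\eps f(\cA)$ and $q(W_i)\le4q(\cA)/\delta\le C_\eps\, q(\cA)$.
\end{IEEEproof}

\section{Analysis and limits of the construction}

\subsection{Time complexity}
The proof above used only that $\cA$ belongs to the list. It thus gives the following algorithmic statement.

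\begin{prop}\label{prop:time}
Given $G$ with rational weights and a non-negative rational potential, a rational $\eps\in(0,1)$, and a list $\sL$ of subpartitions, one can compute a tree model $T$, and sets satisfying (\ref{eq:main}) for every $\cA\in\sL$, in time polynomial in $1/\eps$ and the size of the input.
\end{prop}
\begin{IEEEproof}
In Phase I, each step of Lemma~\ref{lem:carve} is one minimum cut computation. In the graph induced on $R$, contract $R\setminus Y$ to a sink, and join a source to each $x\in Y\cap R$ with capacity $\lambda\w(x)$. The cut with $P$ on the source side then has value $g(P)+\lambda\w(Y\cap R)$. The parts of one subpartition have at most $n$ non-empty intersections with the members of $\cB_{t-1}$, so at most $rn|\sL|$ minimum cuts are needed.

In Phase II each subpartition makes at most $n$ requests, so there are at most $n|\sL|$ representatives. Phase III computes connected components and the numbers $b_i$ once for each representative. Finally, the sets $W_i$ are obtained from Lemma~\ref{lem:round}, in which each step removes a positive entry of the matrix.
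\end{IEEEproof}

\subsection{Hard instances}
Three features of Theorem~\ref{thm:main} cannot be removed.

\subsubsection{Auxiliary vertices}
Let $G=K_n$ with unit weights and flows and $p=0$, and let $T$ be a tree model with $V(T)=X$. Choose a vertex $z$ such that every component $S$ of $T-z$ has at most $n/2$ vertices. By (\ref{eq:model}), the edge from $z$ to $S$ has flow at least $|S|n/2$. So $\iso_{n,0}(T)\ge f_T(\{z\})\ge n(n-1)/2$, whereas $\iso_{n,0}(G)=n-1$.

\subsubsection{The slack in the weights}
Choose $\w$ so that different vertex sets have different weights. With $\eps=0$ and $k=1$, condition (\ref{eq:main}) would force $W_1\cap X=A_1$. Then $T$ would be a tree cut sparsifier of constant quality, which large grids do not have (see \cite{ADK}).

\subsubsection{Knowledge of the potential}
Condition (\ref{eq:model}) does not involve $p$, so one may ask for a tree that works for all potentials at once. Tree cut sparsifiers do this with a logarithmic loss. The next result shows that this is nearly optimal, even for two clusters and no constraints on their weights.

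\begin{prop}\label{prop:lower}
Let $G$ be the hypercube of dimension $d\ge2$ with unit weights and flows. For every tree model $T$ of $G$ there is a non-negative potential for which
\[
\iso_{2,1}(G)\le\log_2d+3\qquad\text{and}\qquad\iso_{2,1}(T)\ge d/456 .
\]
In particular, the ratio of these numbers is $\Omega(\log n/\log\log n)$.
\end{prop}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\section{Outliers, residues and cluster weights}
We return to the optimization problems that motivated the construction. For $0\le a\le b$ and $\rho\ge0$, let $\iso_{k,\alpha}(G;a,b,\rho)$ be the least value of $\cost_\alpha$ over the $k$-subpartitions whose parts have weights in $[a,b]$ and whose residue has weight at most $\rho\,\w(X)$. The value is $\infty$ if there is no such subpartition. For unit vertex weights the last condition bounds the residue number, as in \cite{DJS,JA}. The case $k=1$, $a=\alpha=0$, $\rho=1$ is small-set expansion at scale $b$.

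\begin{cor}\label{cor:constraints}
Let $p\ge0$ and $0<\eps<1$, and let $T$ be the tree of Theorem~\ref{thm:main}. Simultaneously for all $k,\alpha,a,b,\rho$, we have $\iso_{k,\alpha}(G;a,b,\rho)\le\iso_{k,\alpha}(T;a,b,\rho)$ and
\[
\iso_{k,\alpha}\big(T;(1-\eps)a,(1+\eps)b,\rho+\eps\big)\le2C_\eps\,\iso_{k,\alpha}(G;a,b,\rho).
\]
\end{cor}
\begin{IEEEproof}
The first inequality follows from (\ref{eq:model}). For the second, apply (\ref{eq:main}) to a minimizer $\cA$ in $G$. The weight of the residue grows by at most $\eps\w(X)$, and the new cost is at most $C_\eps(f(\cA)+\alpha q(\cA))\le2C_\eps\cost_\alpha(\cA)$.
\end{IEEEproof}

The outlier procedure of \cite{DJS} varies $\alpha$ and puts no constraints on weights. For this case one round of Lemma~\ref{lem:carve} is enough, the constant is much smaller, and each cluster can be a single connected member of the hierarchy.

\begin{thm}\label{thm:dendrogram}
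Every weighted graph $G$ with a non-negative potential has a hierarchy $\cH$ that contains, for every $1\le k\le n$ and every $\alpha\ge0$, a $k$-subpartition into connected sets whose $\cost_\alpha$ is at most $1080\,\iso_{k,\alpha}(G)$. In particular,
\[
\iso_{k,\alpha}(G)\le\iso_{k,\alpha}(T_\cH)\le1080\,\iso_{k,\alpha}(G)\qquad\text{for all }k\text{ and }\alpha.
\]
\end{thm}
\begin{IEEEproof}
If $E$ is empty, singletons are optimal. Otherwise let $\eta:=\min_{e}\ph(e)/\w(X)$ and $D:=\max_xf(\{x\})$. For each integral power of two $N\in[\eta,2D]$, apply Lemma~\ref{lem:carve} to $X$, with $\lambda=3N$ and with $\cF$ the family of all subsets of $X$.

For each resulting block $B$ and each $j\in\{1,2,3\}$, consider the $j$-subpartitions $\cS$ whose parts lie in $B$ and which have $\cost_0(\cS)\le27N$. For each of them, $\{\alpha\ge0:\cost_\alpha(\cS)\le27N\}$ is a closed interval starting at $0$. If any such $\cS$ exists, select one with the largest interval. For a given $N$, each vertex lies in at most three selected parts.

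Apply Lemma~\ref{lem:peel} to all selected parts, with the values $27N$, with $m=3$ and with $\delta=3/4$. Add $X$, the components of $G$ and the singletons to obtain $\cH$. Each selected part $S$ contains disjoint connected members of $\cH$ with $f\le16\cdot27N$, of total weight at least $\w(S)/4$. One of them, say $Z(S)$, has $q(Z(S))\le4q(S)$. Hence
\begin{equation}\label{eq:540}
f(S)+\alpha q(S)\le27N\quad\Longrightarrow\quad f(Z(S))+\alpha q(Z(S))\le540N .
\end{equation}

Fix $k$ and $\alpha$, and let $\cA$ be a minimizer, of cost $c$. If $c<\eta$, then every part is a union of components of $G$, and we take from each part a component with the least $q$. The cost does not increase. If $c\ge D$, we take from each part a vertex with the least $q$, at cost at most $D+c\le2c$. Otherwise choose the power of two $N$ with $c\le N<2c$, and consider its blocks.

Say that a block $B$ \emph{suits} $A\in\cA$ if $A\cap B\ne\emptyset$, $\w(B)\le\w(A)$ and $f(A\cap B)+\alpha q(A\cap B)\le27N$. By Lemma~\ref{lem:carve}(b), at most a third of the weight of $A$ lies in blocks heavier than $A$. By Lemma~\ref{lem:carve}(a),
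\[
\sum_B\big(\ph(\pa(A\cap B))+\alpha p(A\cap B)\big)\le3\ph(\pa A)+6N\w(A)+\alpha p(A)\le9N\w(A),
\]
so at most another third lies in blocks that violate the last condition. Thus at least a third of the weight of $A$ lies in blocks that suit it.

Let $\cA'\subseteq\cA$, and let $\cB'$ be the set of blocks that suit some member of $\cA'$. Then
\[
\frac{|\cA'|}{3}\le\sum_{A\in\cA'}\ \sum_{B\text{ suits }A}\frac{\w(A\cap B)}{\w(A)}
\le\sum_{B\in\cB'}\sum_{A\in\cA'}\frac{\w(A\cap B)}{\w(B)}\le|\cB'|.
\]
By Hall's theorem, applied with three copies of each block, every part can be assigned to a block that suits it so that no block receives more than three parts.

Suppose that $B$ receives $j\ge1$ parts. Their intersections with $B$ form a $j$-subpartition with $\cost_\alpha\le27N$. So the $j$-subpartition selected for $B$ also has $\cost_\alpha\le27N$. Over all blocks, these selected subpartitions have $k$ disjoint parts $S$. By (\ref{eq:540}), the sets $Z(S)$ have cost at most $540N\le1080c$. The subtrees of $T_\cH$ rooted at the chosen members give the last assertion.
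\end{IEEEproof}

A polynomial-time construction of this hierarchy from $G$ alone would approximate $\iso_{2,0}(G)$, and hence uniform sparsest cut, within a constant factor. According to \cite{OpenAI}, that task is NP-hard.

Our results preserve the optimal cost along the whole range of $\alpha$. They do not preserve the outlier sets of \cite{DJS} themselves, which are defined through exact minimizers. We also leave open the best dependence of $C_\eps$ on $\eps$, and whether the additive term in $\rho+\eps$ can be avoided in Corollary~\ref{cor:constraints}. A positive answer for $\rho=0$ would extend the result from subpartitions to partitions.

\appendix[Proof of Proposition~\ref{prop:lower}]
Let $X=\{0,1\}^d$ and $\lambda:=d/48$. We use the edge-isoperimetric inequality of the cube \cite{Harper}: every non-empty $S\subseteq X$ satisfies $\ph(\pa S)\ge|S|\log_2(2^d/|S|)$.

\emph{Blocks of the tree.} Root $T$ and visit its non-root vertices from the leaves upwards. At a vertex $v$, let $D_v$ consist of $v$ and those descendants that are still connected to it. Delete the edge above $v$ if its flow is at most $\lambda\w(D_v)$. Call the remaining components \emph{blocks}, and call the highest vertex of a block its \emph{top}. Every block $P$ has two properties.
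\begin{enumerate}
\item[(P1)] The edge above the top of $P$, if there is one, has flow at most $\lambda\w(P)$.
\item[(P2)] If $Q\subseteq P$ does not contain the top, then $\ph_T(Q,P\setminus Q)\ge\lambda\w(Q)$.
\end{enumerate}
The first is the deletion rule. For the second, consider the vertices $v\in Q$ that have no proper ancestor in $Q$. Their sets $D_v$ cover $Q$. The edge above each such $v$ was kept, and it joins $Q$ to $P\setminus Q$.

Call $P$ \emph{large} if $|P\cap X|\ge2^{d-4\lambda}$, and \emph{small} otherwise. A coordinate is \emph{biased} for a large block $P$ if at least $3/4$ of the points of $P\cap X$ agree on it. For a uniform point of $P\cap X$, a biased coordinate has entropy less than $5/6$ bits. If there are $s$ biased coordinates, subadditivity of entropy gives $d-4\lambda\le d-s/6$. Hence $s\le d/2$.

\emph{The potential.} Let $u:=\lceil\log_2d\rceil$, so that $u<d$. Choose a point $x\in X$ and a set $I$ of $u$ coordinates, uniformly and independently. Let $A$ be the subcube of points that agree with $x$ on $I$. Call a large block $P$ \emph{captured} if $\w(P\cap A)\ge\frac34\w(P)$, and let $A'$ be the set of points of $A$ in captured blocks.

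If the block of $x$ is captured, then every coordinate in $I$ is biased for it. This has probability at most $2^{-u}\le1/d$. Given $A$, the point $x$ is uniform in $A$, so the expectation of $|A'|/|A|$ is at most $1/d$. Fix $A$ with $|A'|\le|A|/d$. Define $p:=0$ on $A\setminus A'$, and $p:=\lambda$ on the rest of $X$.

Split $A$ into two halves along a coordinate outside $I$. Each half has $f=u+1$ and $q\le2\lambda/d<1$. So $\iso_{2,1}(G)\le\log_2d+3$.

\emph{The cost in the tree.} Let $W\subseteq V(T)$ have positive weight, and put $c:=\ph_T(\pa W)+p(W)$. For a block $P$ let
\[
c_P:=\ph_T(W\cap P,P\setminus W)+p(W\cap P),
\]
so that $\sum_Pc_P\le c$.

We claim that $c_P\ge\lambda\w(W\cap P)/4$ for every large block. If $P$ is captured, then $p=\lambda$ on $P\cap X$, and the claim follows. If the top of $P$ is not in $W$, it follows from (P2). In the remaining case, (P2) applied to $P\setminus W$ gives
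\[
c_P\ge\lambda\w(P\setminus W)+\lambda\w((W\cap P)\setminus A)\ge\lambda\w(P\setminus A)\ge\lambda\w(P)/4 .
\]
Therefore
\begin{equation}\label{eq:large}
\lambda\sum_{P\text{ large}}\w(W\cap P)\le4c.
\end{equation}

For a small block, (\ref{eq:model}) and the isoperimetric inequality give $4\lambda\w(W\cap P)\le\ph_T(\pa(W\cap P))$. When the right sides are summed, an edge of $\pa W$ is counted at most once. Any other edge that occurs is counted at most twice, and it is the deleted edge above a block $P'$ whose top lies in $W$. By (P1) and (P2), its flow is at most $\lambda\w(P')\le\lambda\w(W\cap P')+c_{P'}$. Hence
\begin{equation}\label{eq:small}
4\lambda\sum_{P\text{ small}}\w(W\cap P)\le3c+2\lambda\w(W).
\end{equation}
From (\ref{eq:large}) and (\ref{eq:small}) we get $\lambda\w(W)\le\frac{19}{4}c+\frac12\lambda\w(W)$. Thus $c/\w(W)\ge2\lambda/19=d/456$ for every $W$ of positive weight, and the proposition follows.

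\end{document}
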